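# Exact convergence rates for robust projection–pursuit estimators of functional common principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust projection–pursuit estimators of the common principal directions of several functional populations are known to be consistent. We obtain rates of convergence for elliptical populations, with no moment conditions. The bound covers raw and penalized estimators, data–driven smoothing parameters and a vanishing fraction of arbitrary outliers. For the raw estimator based on the median absolute deviation we prove a matching lower bound, which gives the exact order of the error for every summable sequence of eigenvalues $\lambda_j$. This order is $N^{-1/3}$ if and only if $\sum_j(\lambda_j/j)^{1/3}<\infty$. It is $N^{-1/3}\sqrt{\log N}$ for Brownian motion and it is always $o(N^{-1/4})$. The principal values remain root–$N$ asymptotically normal. For rough trajectories with smooth principal directions, penalization improves the rate by a power of $N$.

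**Key Words:** Cube–root asymptotics; Functional common principal component model; Median absolute deviation; Projection–pursuit; Rates of convergence

**AMS Subject Classification:** 62G35, 62H25, 62G20

## 1 Introduction

In the common principal components model of Flury (1984), several populations have the same principal axes, and each has its own dispersion along them. The functional version, called the FCPC model, was studied through sample covariance operators by Boente *et al.* (2010). To resist atypical trajectories, Bali and Boente (2017) maximize instead a weighted sum of transformed robust scales of the projected samples, possibly with a roughness penalty. Their main results, Theorems 4.1 and 4.2, give strong consistency and qualitative robustness, and extend the one–population theory of Bali *et al.* (2011). They give no rate, and for penalized estimators they require directions of finite roughness.

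More is known in finite dimension. Cui *et al.* (2003) prove asymptotic normality of the projection–pursuit estimators of Li and Chen (1985). They also explain that this requires a scale with a continuous influence function, which excludes the median absolute deviation (MAD). Criteria of the latter kind typically lead to the cube–root rates of Kim and Pollard (1990); see Mukherjee *et al.* (2021) for a related problem in growing dimension. For functional data, Bali and Boente (2015) compute the influence function of the projection–pursuit directions, and Boente *et al.* (2019) derive the limit law of a different estimator, based on spatial signs. Bočinec *et al.* (2025) prove uniform consistency of a depth built from the MAD of projections. We know of no rate for the functional directions based on the MAD, even for one Gaussian population.

The purpose of this paper is to find that rate. For a nonnegative, nonincreasing and summable sequence $\lambda=(\lambda_j)$, put

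$$
U_N(\lambda)=N^{-2/3}+\inf_{J\ge1}\Big\{N^{-2/3}\sum_{j\le J}\Big(\frac{\lambda_j}{j}\Big)^{1/3}+\Big(\frac1N\sum_{j>J}\lambda_j\Big)^{1/2}\Big\}.\tag{1}
$$

We show that the largest value of $U_N$ over the populations bounds the squared error of the raw directions for a class of scales, and that for the MAD it is the exact order of that error. No logarithmic factor is lost and no regularity of the spectrum is assumed.

The upper bound adapts the chaining of ellipsoids in Talagrand (2014) to half–spaces. The chain is stopped when it reaches the resolution of the sample, and the remainder is controlled by a weighted Gaussian matrix. The lower bound constructs, block by block, a direction that overfits the MAD. This construction is in the spirit of the multistage procedure of Kim and Roche (1998), and it uses Gaussian conditioning as in Bolthausen (2014).

Sections 2 and 3 describe the model, the scales and the estimators. The results are stated in Section 4 and illustrated in Section 5, and Section 6 discusses their scope. Auxiliary results are in Appendix A and the proofs of the main statements are in Appendix B.

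## 2 Preliminaries

### 2.1 The model: notation and definitions

Let $\mathcal H$ be a separable Hilbert space with orthonormal basis $\{\phi_j\}_{j\ge1}$. For $1\le i\le k$ and $1\le\ell\le n_i$ we observe

$$
X_{i,\ell}=\mu_i+S_{i,\ell}\sum_{j\ge1}\lambda_{i,j}^{1/2}\,\xi_{i,\ell,j}\,\phi_j .\tag{2}
$$

All the variables on the right are independent. The $\xi_{i,\ell,j}$ are standard normal, and the $S_{i,\ell}>0$ have an arbitrary law depending only on $i$. Each $\lambda_i=(\lambda_{i,j})_{j\ge1}$ is nonnegative, nonincreasing and summable. The scatter operators $\Gamma_i=\sum_j\lambda_{i,j}\phi_j\otimes\phi_j$ thus follow a FCPC model. The case $k=1$ is allowed.

An elliptical element whose scatter operator has infinite rank is a scale mixture of Gaussian elements (Boente *et al.*, 2014, Proposition 2.1). Hence (2) contains all elliptical FCPC models of infinite rank with no atom at the centres.

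Let $F_i$ be the distribution function of $S_{i,1}\xi_{i,1,1}$. Its density is even, positive, nonincreasing in $|t|$ and smooth away from the origin. Write $v_i(\alpha)=\|\Gamma_i^{1/2}\alpha\|$. Let $\sigma_{\mathrm R}$ be a scale functional, that is, a nonnegative, location invariant and scale equivariant functional of a univariate law. The scale of $\langle\alpha,X_{i,1}\rangle$ is then $c_iv_i(\alpha)$, where $c_i=\sigma_{\mathrm R}(F_i)$. The targets of estimation are the directions $\phi_m$ and the principal values $c_i^2\lambda_{i,m}$.

### 2.2 Regular scale functionals

**Definition 2.1.** *A scale functional is regular at $F$ if the following hold.*

- *$\sigma_{\mathrm R}(F)>0$, and $\sigma_{\mathrm R}(H)\to0$ when $H$ converges weakly to the point mass at $0$.*
- *There are $L,\epsilon_0>0$ and a probability measure $\kappa$ on $(0,1)$ such that, if $0<\epsilon\le\epsilon_0$ and the distribution functions $H_1,H_2$ are uniformly within $\epsilon$ of $F$, then*
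$$
|\sigma_{\mathrm R}(H_1)-\sigma_{\mathrm R}(H_2)|\le L\epsilon^2+L\int\sup_{t,t'}\big|(H_1-F)(t)-(H_2-F)(t')\big|\,\kappa(dp),\tag{3}
$$
*where the supremum is over $|F(t)-p|<L\epsilon$ and $|F(t')-p|<L\epsilon$.*

The median is the midpoint of the set of medians, and $\mathrm{MAD}(H)=\mathrm{med}|Y-\mathrm{med}\,Y|$ for $Y\sim H$. A normalizing factor can be absorbed in the score function $f$ of Section 3. By an $M$–scale we mean $\inf\{s>0:\mathbb E\chi((Y-\mathrm{med}\,Y)/s)\le b\}$, where $0<b<1$. Here $\chi$ is even, twice continuously differentiable, nondecreasing on $[0,\infty)$, zero at $0$ and equal to $1$ outside a compact set. Tukey's biweight is an example.

**Lemma 2.1.** *The MAD and the $M$–scales are regular at every $F_i$.*

## 3 The estimators

Put $N=\sum_in_i$ and $\widehat\tau_i=n_i/N$. Let $\widehat\sigma_i(\alpha)$ be the value of $\sigma_{\mathrm R}$ at the empirical law of the projections $\langle\alpha,X_{i,\ell}\rangle$. Given a score function $f$, put

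$$
\widehat\varsigma(\alpha)=\sum_{i=1}^k\widehat\tau_i\,f\big(\widehat\sigma_i^2(\alpha)\big).
$$

Let $\lceil\cdot,\cdot\rceil$ be a symmetric positive semidefinite bilinear form on a subspace $\mathcal H_{\mathrm S}$. Set $\Psi(\alpha)=\lceil\alpha,\alpha\rceil$ on $\mathcal H_{\mathrm S}$ and $\Psi=\infty$ elsewhere, with $0\cdot\infty=0$. Write $\langle\alpha,\beta\rangle_\nu=\langle\alpha,\beta\rangle+\nu\lceil\alpha,\beta\rceil$, with norm $\|\cdot\|_\nu$.

For smoothing parameters $\rho,\nu\ge0$, the estimator $\widehat\phi_m$ of Bali and Boente (2017) maximizes

$$
\widehat\varsigma(\alpha)-\rho\Psi(\alpha)\quad\text{over}\quad\{\alpha:\|\alpha\|_\nu=1,\ \langle\alpha,\widehat\phi_j\rangle_\nu=0\text{ for }j<m\},\tag{4}
$$

and $\widehat\lambda_{i,m}=\widehat\sigma_i^2(\widehat\phi_m)$. The raw estimators have $\rho=\nu=0$. We allow any measurable choice that comes within $1/N$ of the supremum in (4), and we fix its sign by $\langle\widehat\phi_m,\phi_m\rangle\ge0$.

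## 4 Rates of convergence

Fix $q\ge1$. We work under (2) and the following assumptions.

**C1.** $\lambda_{i,q}>0$ for all $i$, and for each $m\le q$ there is an $i$ with $\lambda_{i,m}>\lambda_{i,m+1}$.

**C2.** $f:[0,\infty)\to[-\infty,\infty)$ is increasing, and it has a positive continuous derivative on $(0,\infty)$.

**C3.** $\widehat\tau_i\to\tau_i>0$ for all $i$.

Assumption **C2** covers both the identity and the logarithm.

The penalty has two effects. The first is a bias, measured by

$$
B(\theta)=\max_{m\le q}\inf_{\alpha}\big\{\|\alpha-\phi_m\|^2+\theta\Psi(\alpha)\big\}.
$$

The second is a reduction of the spectrum. For $\theta>0$, let $\gamma_i(\theta)=(\gamma_{i,j}(\theta))_j$ be the squared singular values of $h\mapsto\Gamma_i^{1/2}h$, viewed as a map into $\mathcal H$ from the completion of $(\mathcal H_{\mathrm S},\|\cdot\|_\theta)$. Put $\gamma_i(0)=\lambda_i$ and

$$
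u_N(\theta)=\max_iU_N(\gamma_i(\theta)),\qquad u_N=u_N(0)=\max_iU_N(\lambda_i).
$$

Since $\gamma_{i,j}(\theta)\le\lambda_{i,j}$, we have $u_N(\theta)\le u_N$.

**Theorem 4.1.** *Assume **C1** to **C3**, and let $\sigma_{\mathrm R}$ be regular at each $F_i$. Suppose that at most $\varepsilon_Nn_i$ observations of the $i$th sample are replaced by arbitrary points, where $\varepsilon_N\to0$ is nonrandom. Let $\rho_N,\nu_N\ge0$ be random, and suppose that $\theta_N=\rho_N+\nu_N$ satisfies $B(\theta_N)\to0$ almost surely. Take any nonrandom $\theta_{0,N}$ with $0\le\theta_{0,N}\le\theta_N$, and put*

$$
\mathcal D_N=\max_{m\le q}\big\{\|\widehat\phi_m-\phi_m\|^2+\theta_N\Psi(\widehat\phi_m)\big\},\qquad R_N=u_N(\theta_{0,N})+B(\theta_N)+\varepsilon_N .
$$

*Then, for $i\le k$ and $m\le q$:*

*a) $\mathcal D_N=O_{\mathbb P}(R_N)$.*

*b) Almost surely, $\mathcal D_N=O\big(R_N+(\log N/N)^{2/3}\big)$ and $\widehat\lambda_{i,m}\to c_i^2\lambda_{i,m}$.*

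*c) $\widehat\lambda_{i,m}=\widehat\sigma_i^2(\phi_m)+O_{\mathbb P}\big(u_N+B(\theta_N)+\varepsilon_N\big)$.*

**Remark 4.1.** If $\Psi(\phi_m)<\infty$ for $m\le q$, as Bali and Boente (2017) assume, then $B(\theta)=O(\theta)$. However, $B(\theta)\to0$ as $\theta\to0$ whenever the $\phi_m$ lie in the closure of $\mathcal H_{\mathrm S}$. Under (2), their smoothness assumption can therefore be replaced by this weaker one, which is clearly necessary for consistency when $\theta_N>0$. The term $\varepsilon_N$ quantifies the robustness of the estimators to replaced observations.

We write $T_N\asymp_{\mathbb P}a_N$ when both $T_N/a_N$ and $a_N/T_N$ are bounded in probability.

**Theorem 4.2.** *Assume **C1** to **C3**, and that $\lambda_{i,2}>0$ for some $i$. The raw estimators based on the MAD, computed from uncontaminated samples, satisfy*

$$
\|\widehat\phi_1-\phi_1\|^2\asymp_{\mathbb P}u_N\qquad\text{and}\qquad\max_{m\le q}\|\widehat\phi_m-\phi_m\|^2\asymp_{\mathbb P}u_N .
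$$

**Corollary 4.1.** *Under the assumptions of Theorem 4.2:*

*a) If $\sum_j(\lambda_{i,j}/j)^{1/3}<\infty$ for every $i$, then $\|\widehat\phi_1-\phi_1\|\asymp_{\mathbb P}N^{-1/3}$. Otherwise, $N^{1/3}\|\widehat\phi_1-\phi_1\|\to\infty$ in probability.*

*b) In both cases, for $i\le k$ and $m\le q$, we have $\|\widehat\phi_m-\phi_m\|=o_{\mathbb P}(N^{-1/4})$ and*

$$
\sqrt{n_i}\Big(\frac{\widehat\lambda_{i,m}}{c_i^2\lambda_{i,m}}-1\Big)\xrightarrow{D}\mathcal N\Big(0,\frac1{4c_i^2F_i'(c_i)^2}\Big).
$$

## 5 Examples

### 5.1 Polynomial decay

Suppose that $\lambda_{i,j}=O(j^{-a})$ for all $i$, and that $\lambda_{i,j}\asymp j^{-a}$ for some $i$. Taking $J\asymp N^{1/(a+1)}$ attains the order of (1). For the raw estimator based on the MAD, Theorem 4.2 gives

$$
\|\widehat\phi_1-\phi_1\|\asymp_{\mathbb P}
\begin{cases}
N^{-1/3},&a>2,\\
N^{-1/3}\sqrt{\log N},&a=2,\\
N^{-a/(2a+2)},&1<a<2.
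\end{cases}
$$

Brownian motion, used in the simulations of Bali and Boente (2017), is the critical case $a=2$. Letting $a\downarrow1$ shows that the exponent $1/4$ in Corollary 4.1 cannot be improved.

### 5.2 The gain from smoothing

Let $1<a<2$, $\mathcal H=L^2[0,1]$ and $\Psi(\alpha)=\int(\alpha'')^2$. Assume that $\Psi(\phi_m)<\infty$ for $m\le q$.

A function vanishing at $0,1/j,\dots,1$ satisfies $\Psi(h)\ge j^4\|h\|^2$, by the Poincaré inequality. Imposing also $h\perp\phi_1,\dots,\phi_j$, the min–max principle gives $\gamma_{i,2j+2}(\theta)\le\lambda_{i,j+1}/(1+\theta j^4)$. Letting $J\to\infty$ in (1), we get $u_N(\theta)\le CN^{-2/3}\theta^{-(2-a)/12}$ for $0<\theta\le1$.

With $\rho_N+\nu_N=N^{-8/(14-a)}$ and no contamination, Theorem 4.1 yields

$$
\|\widehat\phi_m-\phi_m\|=O_{\mathbb P}\big(N^{-4/(14-a)}\big).
$$

Since $4/(14-a)>a/(2a+2)$ on $(1,2)$, either form of penalization beats the raw MAD estimator by a power of $N$.

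## 6 Concluding Remarks

Under the elliptical model, consistency has been sharpened to a rate. For the MAD, its order is determined by the eigenvalues alone and does not depend on the tails of the observations.

The consistency theorems of Bali and Boente (2017) also apply to non–elliptical laws, which we do not treat. Our results concern the maximizers in (4), rather than algorithms that search a finite set of candidate directions. Sharpness is proved for the raw MAD estimator; for smooth $M$–scales and for penalized estimators we claim only the upper bound.

## A Appendix A: Preliminary results

By location invariance we take $\mu_i=0$. The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line. Besides the inequalities of Bernstein and of Dvoretzky, Kiefer and Wolfowitz (DKW), we use two standard facts.

- Let $\Xi$ be a possibly infinite matrix with independent standard normal entries, and let $W,R$ be Hilbert–Schmidt. The Chevet–Gordon inequality (Gordon, 1985) and Gaussian concentration give, with probability at least $1-e^{-x}$,
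$$
\|W\Xi R\|\le\|W\|_{\rm HS}\|R\|+\|W\|\,\|R\|_{\rm HS}+\sqrt{2x}\,\|W\|\,\|R\|.\tag{A.1}
$$
- Let $P_n$ be the empirical measure of $n\ge2$ independent observations from $P$. With probability at least $1-1/n$, all the sets $A$ of a Vapnik–Chervonenkis class satisfy
$$
\tfrac12P(A)-C\tfrac{\log n}{n}\le P_n(A)\le2P(A)+C\tfrac{\log n}{n},\tag{A.2}
$$
where $C$ depends only on the dimension of the class (Boucheron *et al.*, 2005, Section 5.1).

We now consider one population and omit the index $i$. Put $\xi_\ell(e)=\sum_j\xi_{\ell,j}\langle e,\phi_j\rangle$. In our applications $e$ belongs to the range of $\Gamma^{1/2}$, where these series converge simultaneously. For a unit vector $e$ and $p\in\mathbb R$, define

$$
I_\ell(e,p)=1\{F(S_\ell\xi_\ell(e))\le p\},\qquad\Delta(e,p)=\frac1n\sum_{\ell=1}^n\{I_\ell(e,p)-\mathbb EI_\ell(e,p)\}.
$$

The variable $F(S_\ell\xi_\ell(e))$ is uniform, so the expectation does not depend on $e$. Moreover,

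$$
\mathbb E|I_1(e,p)-I_1(e',p')|\le\|e-e'\|+|p-p'|.\tag{A.3}
$$

To check this, it suffices to take $p=p'\in(0,1)$ and $\|e-e'\|\le1$. The variables $Z_\pm=\xi_1(e\pm e')/2$ are independent, and $Z_+$ has variance at least $3/4$. The indicators can differ only if $|Z_+-F^{-1}(p)/S_1|\le|Z_-|$. Conditioning on $(S_1,Z_-)$ proves (A.3).

By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$
|\Delta(e,p)-\Delta(e',p')|\le C\sqrt{(\|e-e'\|+|p-p'|)\,x/n}+Cx/n.\tag{A.4}
$$

**Lemma A.1.** *There are absolute constants $c_0,C$ with the following property. Let $e_0$ be a unit vector and let $\mathcal E=\{\sum_jb_jz_j\psi_j:\sum_jz_j^2\le1\}$, where the $\psi_j$ are orthonormal, $0<\eta\le c_0$ and $\eta\ge b_1\ge b_2\ge\dots\ge0$. Suppose that $w>0$ and $J\ge1$ satisfy*

$$
\sum_{j\le J}(b_j^2/j)^{1/3}\le(nw^2)^{2/3},\qquad\sum_{j>J}b_j^2\le nw^3.\tag{A.5}
$$

*Put $e(y)=(e_0+y)/\|e_0+y\|$ and*

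$$
\Omega(p)=\sup_{y\in\mathcal E,\ |p'-p|\le\eta}|\Delta(e(y),p')-\Delta(e_0,p)|.
$$

*Then $\mathbb P\{\Omega(p)>C(w+\sqrt{\eta x/n}+x/n)\}\le Ce^{-x}$ for all $p$ and all $x\ge1$.*

**Proof.** Increasing $w$, we may assume that $w\ge\sqrt{\eta x/n}+x/n$. Since $\Omega\le2$, we may also assume that $w$ is below a small absolute constant. Define $0\le s_0\le K$ by $2^{s_0}\le x<2^{s_0+1}$ and $2^K\le nw<2^{K+1}$.

*Step 1: the axes.* Hölder's inequality gives

$$
\sum_{J<j\le2^K}(b_j^2/j)^{1/3}\le(nw^3)^{1/3}\Big(\sum_{j\le2^K}j^{-1/2}\Big)^{2/3}\le C(nw^2)^{2/3}.
$$

By monotonicity, $(jb_j)^{2/3}\le\sum_{j'\le j}(b_{j'}^2/j')^{1/3}$. Hence $b_j\le Cnw^2/j$ for $j\le\max(J,2^K)$. With $\beta_r=b_{2^r}$, it follows that

$$
\sum_{r\le K}(2^r\beta_r)^{2/3}\le C(nw^2)^{2/3},\qquad\beta_K\le Cw,\qquad\sum_{j\ge2^K}b_j^2\le Cnw^3.\tag{A.6}
$$

*Step 2: chaining.* Split $y=\sum_jb_jz_j\psi_j\in\mathcal E$ as $\sum_{r<K}y_r+y_\infty$, where $y_r$ collects the coordinates $2^r\le j<2^{r+1}$. Let $a_r$ be the norm of the corresponding block of $z$, rounded up to a positive multiple of $2^{-r}$. Then $\|y_r\|\le\beta_ra_r$, $a_r\le1$ and $\sum_ra_r^2\le C$.

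For each of the $2^r$ values of $a_r$ and each $s>r$, fix a $4^{r-s}\beta_ra_r$–net of the ball of radius $\beta_ra_r$ in block $r$, with at most $(3\cdot4^{s-r})^{2^r}$ points. For $s\le K$, let $\pi_sy$ be the sum over $r<s$ of the net points nearest to $y_r$. The map $\pi_s$ takes at most $\exp(C2^s)$ values, $\|\pi_sy\|\le C\eta$, and

$$
\epsilon_s:=\|y-y_\infty-\pi_sy\|\le\sum_{r<K}\min(1,4^{r-s})\beta_ra_r .
$$

By (A.6), $\epsilon_K\le Cw$. Hölder's inequality with exponents $4/3$ and $4$ gives

$$
\sum_{s\le K}\sqrt{2^s\epsilon_s}\le C\sum_{r<K}\sqrt{2^r\beta_ra_r}\le C\Big(\sum_{r<K}(2^r\beta_r)^{2/3}\Big)^{3/4}\le C\sqrt n\,w.\tag{A.7}
$$

Let $\mathcal P_s=(p+4^{-s}\eta\mathbb Z)\cap[p-\eta,p+\eta]$, and let $\pi_sp'$ be a point of $\mathcal P_s$ nearest to $p'$. Consider the chain that starts at $(e_0,p)$ and visits $(e(\pi_sy),\pi_sp')$ for $s=s_0,\dots,K$. For small $c_0$, the map $e(\cdot)$ is Lipschitz on the vectors involved. In the distance of (A.3), the first link thus has length at most $C\eta$, and the link at level $s>s_0$ has length at most $C(\epsilon_{s-1}+\epsilon_s+4^{-s}\eta)$.

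There are at most $\exp(C2^s)$ links at level $s$. Apply (A.4) to all of them, with $x$ replaced by a large multiple of $2^s$. By (A.7) and $2^K\le nw$, outside an event of probability $Ce^{-x}$,

$$
|\Delta(e(\pi_Ky),p')-\Delta(e_0,p)|\le Cw\qquad\text{for all }y\in\mathcal E,\ p'\in\mathcal P_K.\tag{A.8}
$$

*Step 3: the remainder.* Fix a value $y^*$ of $\pi_K$ and $p'\in\mathcal P_K\cap(0,1)$; for $p'\notin(0,1)$, $\Delta$ vanishes. Put $e^*=e(y^*)$, and let $Q$ be the orthogonal projection onto $\{e^*\}^\perp$.

Let $R$ be diagonal in $(\psi_j)$, with entries $Cw$ for $j<2^K$ and $b_j$ for $j\ge2^K$. If $\pi_Ky=y^*$, then $y-y^*=Rz$ for some $\|z\|\le2$. By (A.6), $\|R\|\le Cw$ and $\|R\|_{\rm HS}^2\le Cnw^3$. Define

$$
Z_\ell=\xi_\ell(e^*),\qquad T_\ell=|Z_\ell-F^{-1}(p')/S_\ell|,\qquad W_\ell=1/\max(w,T_\ell).
$$

We have $\|e(y)-e^*\|\le Cw$ and $Qe(y)=QRz/\|e_0+y\|$. Thus $I_\ell(e(y),p')\ne I_\ell(e^*,p')$ implies $T_\ell\le Cw|Z_\ell|+C|\xi_\ell(QRz)|$, and therefore

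$$
T_\ell\le C'w(1+|Z_\ell|)\qquad\text{or}\qquad1\le C'W_\ell^2\,\xi_\ell(QRz)^2.\tag{A.9}
$$

Given $S_\ell$, put $t=F^{-1}(p')/S_\ell$. The first event confines $Z_\ell$ to a set of length at most $Cw(1+|t|)$, on which its density is at most $C/(1+|t|)$. So this event has probability at most $Cw$. Also $\mathbb E(wW_\ell)^2\le Cw$ and $wW_\ell\le1$.

Fix $M\ge1$. By Bernstein's inequality, with probability at least $1-2e^{-Mnw}$, the first event in (A.9) occurs at most $C_Mnw$ times and $\sum_\ell W_\ell^2\le C_Mn/w$.

The processes $\xi_\ell(Q\,\cdot)$ are independent of $(S_\ell,Z_\ell)_\ell$. We can therefore apply (A.1) conditionally, with $W=\mathrm{diag}(W_\ell)$. Outside a further event of probability $e^{-Mnw}$,

$$
\sup_{\|z\|\le2}\sum_\ell W_\ell^2\,\xi_\ell(QRz)^2\le C_M\Big(\frac nw\,w^2+\frac{nw^3}{w^2}+nw\Big)\le C_M'\,nw.
$$

By (A.9), $|\Delta(e(y),p')-\Delta(e^*,p')|\le C''_Mw$ for all $y$ with $\pi_Ky=y^*$.

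There are at most $e^{Cnw}$ pairs $(y^*,p')$, and $x\le nw$. For a large absolute $M$, the last bound holds for all pairs outside an event of probability $Ce^{-x}$. Together with (A.8), this handles $p'\in\mathcal P_K$. The mesh of $\mathcal P_K$ is $4^{-K}\eta\le2w$, so monotonicity of $I_\ell$ in $p'$ handles the other values. □

When $v_i(\alpha)>0$, write $G_i(\alpha)=\widehat\sigma_i(\alpha)/v_i(\alpha)$.

**Lemma A.2.** *In the setting of Theorem 4.1, let $\theta_0\ge0$ and $\alpha_0$ be nonrandom, with $v_i(\alpha_0)\ge\lambda_{i,q}^{1/2}/2$, and put $u=u_N(\theta_0)$. There are constants $\delta_0,C$, independent of $\theta_0$ and $\alpha_0$, such that if*

$$
u^{3/5}\le\delta\le\delta_0,\qquad1\le x\le N\delta^{5/2},\qquad\varepsilon_N\le\delta^2,
$$

*then, with probability at least $1-Ce^{-x}$,*

$$
\sup_{\|h\|_{\theta_0}\le\delta}|G_i(\alpha_0+h)-G_i(\alpha_0)|\le C\big(\delta^{1/2}u^{3/4}+\delta^{2/3}u^{2/3}+\sqrt{\delta x/N}+\delta^{7/3}+\varepsilon_N\big).
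$$

**Proof.** Put $e_0=\Gamma^{1/2}\alpha_0/v(\alpha_0)$. The vectors $y=\Gamma^{1/2}h/v(\alpha_0)$ lie in an ellipsoid with axes $b_j\le C\delta\gamma_j(\theta_0)^{1/2}$. Choose $J$ so that the expression in braces in (1), evaluated at $\gamma(\theta_0)$, is at most $u$. Lemma A.1 then applies with

$$
\eta=C\delta\ge\delta,\qquad w=C(\delta^{1/2}u^{3/4}+\delta^{2/3}u^{2/3})\le C\delta^{7/4}.
$$

We have $G(\alpha_0+h)=\sigma_{\mathrm R}(H_h)$, where $H_h$ is the empirical distribution function of the projections divided by $v(\alpha_0+h)$. It satisfies $|H_h(t)-F(t)-\Delta(e(y),F(t))|\le\varepsilon_N$.

For small $\delta_0$, $x'=N\delta^{7/3}\ge x+\log(1/\delta)$. Apply Lemma A.1 with $x'$ at the points of a $\delta$–grid of $[0,1]$, and apply DKW to $\Delta(e_0,\cdot)$. With probability at least $1-Ce^{-x}$, we get $\|H_h-F\|_\infty\le\epsilon:=C\delta^{7/6}$ for all $h$.

Since $L\epsilon\le\eta$ for small $\delta_0$, (3) bounds the supremum in the statement by $C(\delta^{7/3}+\varepsilon_N+\int\Omega\,d\kappa)$. Integrating the tail bound of Lemma A.1 and using $x/N\le\delta$ gives $\|\Omega(p)\|_{L^x}\le C(w+\sqrt{\delta x/N})$. By Minkowski's inequality, $\int\Omega\,d\kappa$ obeys the same bound. Markov's inequality completes the proof. □

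**Lemma A.3.** *Suppose that $\sum_j(\lambda_j/j)^{1/3}=\infty$ and put $u=U_N(\lambda)$. For $r\ge0$, define $t_r$, $\bar t_r$ and $g_r$ by*

$$
\bar t_r=\max(t_r,u),\qquad t_r^2\,\bar t_r=\frac{2^r\lambda_{2^r}^2}{N},\qquad g_r=\frac{t_r^2}{\lambda_{2^r}}=t_r\Big(\frac{2^r}{N\bar t_r}\Big)^{1/2}.
$$

*Then $N^{2/3}u\to\infty$, $N^{1/2}u\to0$ and $t_r\le CN^{-1/3}$. For large $N$ there are finite sets $\mathcal L=\mathcal L_N$ of positive integers such that $\min\mathcal L\to\infty$ and*

$$
cu\le\sum_{r\in\mathcal L}g_r\le Cu,\qquad t_{r'}\le2^{-(r'-r)/4}t_r\quad\text{for }r<r'\text{ in }\mathcal L.
$$

**Proof.** All the $\lambda_j$ are positive. After multiplication by $N^{2/3}$, the second term in braces in (1) diverges for bounded $J$, and the first is large for large $J$. Thus $N^{2/3}u\to\infty$. For any summable sequence, $\limsup N^{1/2}U_N\le(\sum_{j>J}\lambda_j)^{1/2}$ for every $J$, so $N^{1/2}U_N\to0$. Put $y_r=2^r\lambda_{2^r}^2/N$; then $t_r^3\le y_r\le C/N$.

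Let $g_r^*=(4^r\lambda_{2^r}/N^2)^{1/3}=(2^ry_r^{1/3}/N)^{1/2}$. Then

$$
g_r=\min\{g_r^*,\ 2^r\lambda_{2^r}/(Nu)\},
$$

and $g_r=g_r^*$ exactly when $y_r\ge u^3$. We first show that $g=\sum_{r\ge0}g_r$ is of order $u$.

Choose $J$ so that the expression in braces in (1) is at most $u$. Dyadic grouping and $g_{r+1}^*\le4^{1/3}g_r^*$ give $\sum_{2^r<2J}g_r^*\le Cu$. Also, $\sum_{2^r\ge2J}2^r\lambda_{2^r}\le2\sum_{j>J}\lambda_j\le2Nu^2$. Hence $g\le Cu$.

Conversely, $y_0\ge u^3$ for large $N$, and $y_r\to0$ as $r\to\infty$. Let $K$ be the last index with $y_K\ge u^3$. For $r\le K$, either $g_r^*=g_r$, or $y_r<y_K$ and so $g_r^*\le2^{(r-K)/2}g_K$. Thus $\sum_{r\le K}g_r^*\le Cg$. Moreover, $\sum_{j\ge2^{K+1}}\lambda_j\le\sum_{r>K}2^r\lambda_{2^r}\le Nug$. Taking $J=2^{K+1}-1$ in (1) gives $u\le N^{-2/3}+Cg+\sqrt{ug}$, whence $g\ge cu$.

For each fixed $r$, $g_r=O(N^{-2/3})=o(u)$. So there is a finite interval of levels, whose left end tends to infinity, that carries at least $g/2$. Let $\mathcal L$ consist of those $r$ in this interval for which $2^{-r/4}g_r\ge2^{-r'/4}g_{r'}$ for all later $r'$ in it. Each level $r$ of the interval satisfies $g_r\le2^{-(r'-r)/4}g_{r'}$ for some $r'\ge r$ in $\mathcal L$. Hence $\sum_{\mathcal L}g_r\ge cu$.

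Finally, $g_r^2=2^r\psi(t_r)/N$, where $\psi(t)=\min(t,t^2/u)$. For $r<r'$ in $\mathcal L$, this gives $\psi(t_{r'})\le2^{-(r'-r)/2}\psi(t_r)\le\psi(2^{-(r'-r)/4}t_r)$. The last assertion follows because $\psi$ is strictly increasing. □

## B Appendix B: Proofs

**Proof of Lemma 2.1.** Both scales are positive at $F$. If $H$ tends to the point mass at $0$, so does the law of $Y-\mathrm{med}\,Y$, and both scales tend to $0$.

Let $D=H-F$ with $\|D\|_\infty\le\epsilon$ small, and let $m$ be the median of $H$. Since $|F(m)-1/2|\le\epsilon$, we have $|m|\le C\epsilon$.

Consider $s=\mathrm{MAD}(H)$ and put $\zeta=F^{-1}(3/4)$. By definition,

$$
H((m+s)-)-H(m-s)\le\tfrac12\le H(m+s)-H((m-s)-).
$$

Hence $|F(m+s)-F(m-s)-1/2|\le2\epsilon$, and so $|s-\zeta|\le C\epsilon$. By symmetry, $F(m+s)-F(m-s)=1/2+2F'(\zeta)(s-\zeta)+O(\epsilon^2)$. Substituting in the two inequalities gives

$$
\Big|s-\zeta+\frac{D(\zeta)-D(-\zeta)}{2F'(\zeta)}\Big|\le C\epsilon^2+C\max_\pm\sup_{|t\mp\zeta|\le C\epsilon}|D(t)-D(\pm\zeta)|.\tag{B.1}
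$$

Apply this to $H_1$ and $H_2$. The local oscillation of either $H_j-F$ is at most twice the supremum in (3). Thus (3) holds with $\kappa$ uniform on $\{1/4,3/4\}$.

For an $M$–scale, put $\Lambda_H(m,s)=\int\chi((y-m)/s)\,dH(y)$ and $s_F=\sigma_{\mathrm R}(F)$. The function $\Lambda_F$ is twice continuously differentiable and even in $m$, with $\partial_s\Lambda_F(0,s_F)<0$. Integration by parts gives

$$
\Lambda_H(m,s)-\Lambda_F(m,s)=-s^{-1}\int D(y)\,\chi'((y-m)/s)\,dy,
$$

which is at most $2\epsilon$ in absolute value. Monotonicity in $s$ yields $|\sigma_{\mathrm R}(H)-s_F|\le C\epsilon$. A Taylor expansion of $\Lambda_H(m,s)=b$ then gives $\sigma_{\mathrm R}(H)=s_F+a\int D(y)\chi'(y/s_F)\,dy+O(\epsilon^2)$ for a constant $a$. So (3) holds with $\kappa$ proportional to the image under $F$ of $|\chi'(y/s_F)|\,dy$. □

**Proof of Theorem 4.1.** We omit the index $N$ from the smoothing parameters.

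*Step 1: uniform convergence.* Almost surely,

$$
\sup_{\|\alpha\|\le1}|\widehat\sigma_i(\alpha)-c_iv_i(\alpha)|\to0.\tag{B.2}
$$

The argument is similar to that of Bali *et al.* (2011, Section 6). Almost surely, the empirical measure converges to the population law in the Prohorov metric, and the replacements do not affect this. Projections on the unit ball do not increase that metric. Suppose that $\|\alpha_N\|\le1$ and $v_i(\alpha_N)\to v$ along a subsequence. The projected empirical laws then converge weakly to the law of $vY$, where $Y\sim F_i$. If $v=0$, their scales tend to $0$ by regularity. If $v>0$, they tend to $c_iv$ by Pólya's theorem and (3). This proves (B.2).

*Step 2: a local bound.* Let $x$ be either a constant at least $1$, or $2\log N$. Put

$$
\delta_*^2=u_N(\theta_0)+(x/N)^{2/3}+\varepsilon_N,\qquad E=\delta_*^2+B(\theta),
$$

so that $E\to0$ almost surely. Choose nonrandom $\alpha_{0,m}$ with

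$$
\|\alpha_{0,m}-\phi_m\|^2+\theta_0\Psi(\alpha_{0,m})\le B(\theta_0)+1/N\le E,
$$

taking $\alpha_{0,m}=\phi_m$ if $\theta_0=0$.

Apply Lemma A.2 with radius $2^s\delta_*$ and with $2^sx$ in place of $x$, for all $s\ge0$ such that $2^s\delta_*\le\delta_0$. We obtain an event $\mathcal A_N$, of probability at least $1-Ce^{-x}$, on which

$$
\sup_{\|h\|_{\theta_0}\le\delta}|G_i(\alpha_{0,m}+h)-G_i(\alpha_{0,m})|\le C(\delta\delta_*+\delta^{7/3})\tag{B.3}
$$

for all $i\le k$, $m\le q$ and $\delta_*\le\delta\le\delta_0/2$.

*Step 3: induction.* Put $d_m^2(\alpha)=\|\alpha-\phi_m\|^2+\theta\Psi(\alpha)$. Fix an outcome for which (B.2) holds and $E\to0$. We show that $d_m^2(\widehat\phi_m)\le CE$ for all large $N$ at which $\mathcal A_N$ occurs, with $C$ nonrandom and independent of $x$. Assume this for the indices $j<m$.

We first build a competitor. Choose $\beta'$ with $d_m^2(\beta')\le E$. The induction hypothesis and the Cauchy–Schwarz inequality give $|\langle\beta',\widehat\phi_j\rangle_\nu|\le C\sqrt E$ for $j<m$. Subtract these components from $\beta'$ and normalize in $\|\cdot\|_\nu$. The resulting $\beta$ is feasible in (4), and $d_m^2(\beta)\le CE$.

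Every feasible $\alpha$ satisfies

$$
d_m^2(\alpha)=2(1-\langle\alpha,\phi_m\rangle)+\rho\Psi(\alpha).\tag{B.4}
$$

Therefore $v_i^2(\beta)\ge\lambda_{i,m}\langle\beta,\phi_m\rangle^2\ge\lambda_{i,m}-CE$. The definition of $\widehat\phi_m$ gives

$$
\rho\Psi(\widehat\phi_m)\le\widehat\varsigma(\widehat\phi_m)-\widehat\varsigma(\beta)+CE.\tag{B.5}
$$

For $j<m$, the constraints imply $|\langle\widehat\phi_m,\phi_j\rangle|\le\|\widehat\phi_j-\phi_j\|+\{\nu\Psi(\widehat\phi_j)\}^{1/2}\le C\sqrt E$. With $a=\langle\widehat\phi_m,\phi_m\rangle\in[0,1]$, we get

$$
\lambda_{i,m}a^2\le v_i^2(\widehat\phi_m)\le\lambda_{i,m}-(\lambda_{i,m}-\lambda_{i,m+1})(1-a^2)+CE.\tag{B.6}
$$

By (B.2), $\widehat\sigma_i^2(\beta)\to c_i^2\lambda_{i,m}>0$ and $\widehat\sigma_i^2(\widehat\phi_m)\le c_i^2\lambda_{i,m}+o(1)$. In view of **C2** and **C3**, (B.5) forces $\rho\Psi(\widehat\phi_m)\to0$ and $\widehat\sigma_i^2(\widehat\phi_m)\to c_i^2\lambda_{i,m}$ for every $i$. Then (B.6) and **C1** give $a\to1$, so $d:=d_m(\widehat\phi_m)\to0$.

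Now apply the mean value theorem to $f$ in (B.5), and use

$$
\widehat\sigma_i^2(\alpha)-\widehat\sigma_i^2(\beta)=G_i^2(\alpha)\{v_i^2(\alpha)-v_i^2(\beta)\}+v_i^2(\beta)\{G_i^2(\alpha)-G_i^2(\beta)\}.
$$

Together with (B.4), (B.6) and **C1**, this gives $d^2\le CE+C\max_i|G_i(\widehat\phi_m)-G_i(\beta)|$.

Both $\widehat\phi_m$ and $\beta$ are within $d+C\sqrt E$ of $\alpha_{0,m}$ in the norm $\|\cdot\|_{\theta_0}$. By (B.3), $d^2\le CE+Cd\sqrt E+o(d^2)$. Hence $d^2\le CE$, which completes the induction.

*Step 4: conclusion.* For constant $x$ we have shown that $\limsup_N\mathbb P(\mathcal D_N>CE)\le Ce^{-x}$. Since $E\le(1+x^{2/3})R_N$, this proves a). Taking $x=2\log N$, part b) follows from the Borel–Cantelli lemma and (B.2). For c), take $\theta_0=0$. Then (B.4) and (B.6) give $|v_i^2(\widehat\phi_m)-\lambda_{i,m}|\le CE$, while (B.3) gives $|G_i(\widehat\phi_m)-G_i(\phi_m)|\le CE$. □

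**Proof of Theorem 4.2.** The upper bounds follow from Theorem 4.1 and Lemma 2.1. Write $u=u_N$ and $\mathcal G_N=\sup_{\|\alpha\|=1}\widehat\varsigma(\alpha)-\widehat\varsigma(\phi_1)$. We will prove that

$$
\lim_{c\downarrow0}\liminf_{N\to\infty}\mathbb P(\mathcal G_N\ge cu)=1.\tag{B.7}
$$

To see that this suffices, fix $0<\epsilon<1$ and suppose that $\|\widehat\phi_1-\phi_1\|\le\epsilon\sqrt u$. Note that $v_i(\widehat\phi_1)\le v_i(\phi_1)$. The mean value theorem and Lemma A.2, with $\delta=\epsilon\sqrt u$ and $x=\epsilon^{-1/2}$, then give $\mathcal G_N\le C\epsilon^{1/4}u$, outside an event of probability $C\exp(-\epsilon^{-1/2})+o(1)$. So (B.7) implies

$$
\lim_{\epsilon\downarrow0}\limsup_N\mathbb P(\|\widehat\phi_1-\phi_1\|\le\epsilon\sqrt u)=0.
$$

For one population and a nonrandom unit vector $e$, let $\mathcal M(e)$ be the MAD of the sample $S_\ell\xi_\ell(e)$, and put $\zeta=F^{-1}(3/4)$. Combine (B.1), DKW and Lemma A.1, with $\mathcal E=\{0\}$ and $\eta$ a large multiple of $n^{-1/2}$. This gives the usual Bahadur expansion

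$$
\mathcal M(e)=\zeta-\frac{\Delta(e,3/4)-\Delta(e,1/4)}{2F'(\zeta)}+O_{\mathbb P}(N^{-3/4}),\tag{B.8}
$$

where the law of the remainder does not depend on $e$. By (A.4), uniformly over the choice of nonrandom $e,e'$,

$$
\mathcal M(e)-\mathcal M(e')=O_{\mathbb P}\big(\sqrt{\|e-e'\|/N}+N^{-3/4}\big).\tag{B.9}
$$

**Case 1: $\sum_j(\lambda_{i,j}/j)^{1/3}<\infty$ for all $i$.** Here $u\asymp N^{-2/3}$. For $t\ge0$, put $\alpha_t=\phi_1\cos(tN^{-1/3})+\phi_2\sin(tN^{-1/3})$. Then

$$
v_i^2(\alpha_t)=\lambda_{i,1}-\{(\lambda_{i,1}-\lambda_{i,2})t^2+o(1)\}N^{-2/3}.
$$

The angle between $\Gamma_i^{1/2}\alpha_t$ and $\Gamma_i^{1/2}\alpha_{t'}$ is $\{(\lambda_{i,2}/\lambda_{i,1})^{1/2}|t-t'|+o(1)\}N^{-1/3}$.

Suppose that $e,e'$ form an angle $\vartheta\to0$. The decomposition used for (A.3) and dominated convergence show that the indicators of $|S\xi(e)|\le\zeta$ and $|S\xi(e')|\le\zeta$ differ with probability $\{(2/\pi)\mathbb E\exp(-\zeta^2/(2S^2))+o(1)\}\vartheta$.

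Now use (B.8), the Lindeberg theorem and the independence of the samples. The finite–dimensional laws of $N^{2/3}\{\widehat\varsigma(\alpha_t)-\widehat\varsigma(\phi_1)\}$ converge to those of $a_1\mathbb W(t)-a_2t^2$, where $\mathbb W$ is a standard Brownian motion and $a_1>0$. The supremum of this process over rational $t>0$ is almost surely positive, which proves (B.7).

**Case 2: one of the series diverges.** Now $N^{2/3}u\to\infty$. Passing to subsequences, we may assume that $u=U_N(\lambda_i)$ for a fixed $i$, whose series must diverge. We omit that index.

Take $\mathcal L,t_r,\bar t_r,g_r$ from Lemma A.3; all levels below belong to $\mathcal L$. Fix $0<\eta\le1$. The constants below do not depend on $\eta$.

*Step 1: a random direction.* Let $\Xi_r$ be the matrix $(\xi_{\ell,j})$ with $1\le\ell\le n$ and $2^{r-1}<j\le2^r$. Let $\omega_r$ be auxiliary independent standard normal variables.

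We visit the levels in increasing order. At level $r$ we choose a unit vector $\mathbf w_r\in\mathbb R^n$ that depends only on $(S_\ell,\xi_{\ell,1})_\ell$ and on the earlier levels. The rule is specified in Step 3. Put

$$
\varrho_r=\|\Xi_r^{\rm T}\mathbf w_r\|,\qquad\mathbf z_r=\Xi_r^{\rm T}\mathbf w_r/\varrho_r,\qquad V_r=(\mathbf I-\mathbf w_r\mathbf w_r^{\rm T})\Xi_r\mathbf z_r+\omega_r\mathbf w_r .
$$

Given the past, $\Xi_r^{\rm T}\mathbf w_r$ and $(\mathbf I-\mathbf w_r\mathbf w_r^{\rm T})\Xi_r$ are independent. Hence, whatever the rule, $\varrho_r^2$ is chi–squared with $2^{r-1}$ degrees of freedom, and the $V_r$ are independent standard normal vectors, independent of $(S_\ell,\xi_{\ell,1})_\ell$. Moreover, $\Xi_r\mathbf z_r=V_r+(\varrho_r-\omega_r)\mathbf w_r$.

Define

$$
h=\eta\lambda_1^{1/2}\sum_rt_r\sum_{2^{r-1}<j\le2^r}\lambda_j^{-1/2}z_{r,j}\phi_j,\qquad\alpha=\phi_1+h.
$$

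Then $h\perp\phi_1$ and $\|h\|^2\le\eta^2\lambda_1\sum_rg_r\le C\eta^2u$. The rescaled projections $\widetilde Y_\ell=\lambda_1^{-1/2}\langle\alpha,X_\ell\rangle$ satisfy

$$
\widetilde Y_\ell=Y_\ell+\eta S_\ell\sum_rt_r(\varrho_r-\omega_r)w_{r,\ell},\qquad Y_\ell=S_\ell\Big(\xi_{\ell,1}+\eta\sum_rt_rV_{r,\ell}\Big).\tag{B.10}
$$

The $Y_\ell$ are independent and identically distributed. We will use the other term to increase the MAD.

*Step 2: properties of the sample $Y_\ell$.* Let $r^\circ=r$ if $t_r\ge u$. Otherwise, let $r^\circ$ be the first level $r'$ with $t_{r'}<u$. By Lemma A.3, $r^\circ$ takes $O(\log N)$ values and $\sum_{r'\ge r^\circ}t_{r'}^2\le C\bar t_r^2$. The variables

$$
Y_\ell^{(r)}=S_\ell\Big(\xi_{\ell,1}+\eta\sum_{r'<r^\circ}t_{r'}V_{r',\ell}\Big)
$$

are known before level $r$ is visited. Let $H$ and $H^{(r)}$ be the empirical distribution functions of the $Y_\ell$ and of the $Y^{(r)}_\ell$.

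Fix $M_0$ with $\mathbb P(M_0^{-1}\le S\le M_0)\ge1/2$, and call $\ell$ *moderate* if $M_0^{-1}\le S_\ell\le M_0$. Given $M\ge1$, call $\ell$ *good* if it is moderate and

$$
\sum_rg_r1\{|Y_\ell-Y_\ell^{(r)}|\le M\bar t_r\}\ge\frac12\sum_rg_r .
$$

Condition on a moderate value of $S_\ell$ and on $Y_\ell=y$, with $|y|\le2\zeta$. Then $Y_\ell-Y_\ell^{(r)}$ is normal, with mean and variance $O(\bar t_r^2)$. For large $M$, each indicator above vanishes with conditional probability at most $1/4$. By Markov's inequality, $\ell$ is good with conditional probability at least $1/2$.

With probability tending to one, the following hold for all levels $r$ and all intervals $I$.

1. $\|H-F\|_\infty=o(1)$ and $\|H-H^{(r)}\|_\infty\le C\bar t_r$.
2. If $I\subset[-2\zeta,2\zeta]$, then at least $cN|I|-C\log N$ good indices have $Y_\ell\in I$. The same lower bound holds for the moderate indices with $Y_\ell^{(r)}\in I$.
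3. If $I\subset\{|y|\ge\zeta/2\}$, then $I$ contains at most $CN|I|+C\log N$ points of either sample.
4. $|Y_\ell-Y_\ell^{(r)}|\le\zeta/4$ for all moderate $\ell$, and $\varrho_r-\omega_r\ge2^{r/2}/2$.

For property 1, note that $Y_\ell/S_\ell$ is normal with variance $1+O(N^{-2/3})$, so the first assertion follows from DKW. Next, $Y_\ell^{(r)}/S_\ell$ is normal with variance at least one, and $(Y_\ell-Y_\ell^{(r)})/S_\ell$ is an independent centred normal variable with variance $O(\bar t_r^2)$. Any given point thus lies between $Y_\ell$ and $Y_\ell^{(r)}$ with probability at most $C\bar t_r$. Apply (A.2) to these events, using $u\gg\log N/N$.

Properties 2 and 3 follow from (A.2) and the bounds on the corresponding densities. In all, only $O(\log N)$ classes of bounded dimension are involved. Property 4 follows from normal and chi–squared tail bounds, because $\bar t_r\le CN^{-1/3}$ and $\min\mathcal L\to\infty$.

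We work on this event from now on. Let $m,s$ be the median and MAD of $H$, and let $m^{(r)},s^{(r)}$ be those of $H^{(r)}$. By property 1, the medians tend to $0$ and the MADs to $\zeta$, uniformly in $r$.

For large $C'$, every subinterval of $[-2\zeta,2\zeta]$ of length $C'\bar t_r$ has $H$–mass greater than $4\|H-H^{(r)}\|_\infty$. Therefore $|m-m^{(r)}|\le C'\bar t_r$. Comparing with $1/2$ the $H$–masses of the intervals with centre $m$ and half–lengths $s^{(r)}\pm2C'\bar t_r$ gives $|s-s^{(r)}|\le2C'\bar t_r$.

Put $b=m+s$ and $b^{(r)}=m^{(r)}+s^{(r)}$. Increasing $M$ if necessary, we have $|b-b^{(r)}|\le M\bar t_r$. None of these constants depends on the rule for choosing $\mathbf w_r$.

*Step 3: increasing the MAD.* Set

$$
A_r=\{\ell\text{ moderate}:|Y_\ell^{(r)}-b^{(r)}|\le3M\bar t_r\},\qquad\mathbf w_r=|A_r|^{-1/2}1_{A_r},
$$

with an arbitrary fixed unit vector if $A_r$ is empty. By properties 2 and 3, $1\le|A_r|\le CN\bar t_r$.

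By (B.10) and property 4, $\widetilde Y_\ell\ge Y_\ell$ for all $\ell$, with equality unless $Y_\ell\ge\zeta/2$. Since $F(\zeta/2)>1/2$, the sample $\widetilde Y_\ell$ still has median $m$.

Let $\ell$ be good, with $Y_\ell\in[b-u,b]$. It belongs to $A_r$ whenever $|Y_\ell-Y_\ell^{(r)}|\le M\bar t_r$. Hence, for some constant $0<\kappa_1\le1$,

$$
\widetilde Y_\ell-Y_\ell\ge c\eta\sum_{r:\,\ell\in A_r}t_r\Big(\frac{2^r}{N\bar t_r}\Big)^{1/2}\ge\frac{c\eta}2\sum_rg_r\ge3\kappa_1\eta u.
$$

For $0<\kappa_2\le\kappa_1$, let $I^*$ be the closed interval with centre $m$ and half–length $s+\kappa_2\eta u$. By property 3, it contains at most $n/2+C\kappa_2\eta Nu+C\log N$ of the $Y_\ell$.

When we pass from $Y_\ell$ to $\widetilde Y_\ell$, no point enters $I^*$, and all the good points of $[b-\kappa_1\eta u,b]$ leave it. By property 2, there are at least $c\kappa_1\eta Nu-C\log N$ such points. Recall that $Nu\ge N^{1/3}$. If $\kappa_2$ is a small enough constant, fewer than $n/2$ points remain in $I^*$. Therefore

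$$
\lambda_1^{-1/2}\,\widehat\sigma_i(\alpha)\ge s+\kappa_2\eta u.\tag{B.11}
$$

*Step 4: comparison with $\phi_1$.* The pairs $(Y_\ell,S_\ell\xi_{\ell,1})$ are distributed as $(vS_\ell\xi_\ell(e),S_\ell\xi_\ell(e'))$, for some nonrandom $v\ge1$ and unit vectors with $\|e-e'\|\le CN^{-1/3}$. By (B.9), $s\ge\lambda_1^{-1/2}\widehat\sigma_i(\phi_1)-O_{\mathbb P}(N^{-2/3})$. With (B.11), this gives

$$
\widehat\sigma_i(\alpha)\ge\widehat\sigma_i(\phi_1)+c\eta u-o_{\mathbb P}(u).
$$

For $i'\ne i$, the vector $h$ is independent of sample $i'$, and $v_{i'}(\alpha)\ge v_{i'}(\phi_1)$. Applying (B.9) conditionally on $h$ gives

$$
\widehat\sigma_{i'}(\alpha)\ge\widehat\sigma_{i'}(\phi_1)-O_{\mathbb P}\big(u^{1/4}N^{-1/2}+N^{-3/4}\big)=\widehat\sigma_{i'}(\phi_1)-o_{\mathbb P}(u).
$$

Normalizing $\alpha$ multiplies each scale by at least $1-C\eta^2u$. By **C2** and **C3**,

$$
\mathcal G_N\ge(c\eta-C\eta^2)u-o_{\mathbb P}(u).
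$$

A small fixed $\eta$ gives (B.7). □

**Proof of Corollary 4.1.** If all the series converge, letting $J\to\infty$ in (1) gives $u_N\asymp N^{-2/3}$. Otherwise $N^{2/3}u_N\to\infty$, by Lemma A.3. The proof of that lemma also shows that $u_N=o(N^{-1/2})$ for all summable spectra. The statements on the directions now follow from Theorem 4.2.

By Theorem 4.1 c), $\widehat\lambda_{i,m}=\lambda_{i,m}\mathcal M(\phi_m)^2+o_{\mathbb P}(N^{-1/2})$, where $\mathcal M$ is computed from sample $i$. In (B.8), $\zeta=c_i$ and the numerator is a centred binomial proportion with variance $1/(4n_i)$. The central limit theorem and the delta method give the stated limit. □
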